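\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]

\begin{document}
\sloppy

\title{A Short Proof of the Finite-time Bound for the Constrained $\epsilon_t$-greedy Strategy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Chang stated a finite-time lower bound on the probability that the constrained $\epsilon_t$-greedy strategy plays an optimal near-feasible arm. The inequality is false as printed and needs three corrections, each of which we justify by a counterexample. We prove the corrected bound, with all of its exponential terms unchanged, from one exponential-moment calculation and a union bound. The proof never estimates how often an arm has been played. It also gives more: only one of the three exponential factors is needed, and the expected rewards may have ties.
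\end{abstract}

\section{Introduction}

In a constrained multi-armed bandit (CMAB) problem, a player chooses one arm from a finite set $A$ at each time $t\geq 1$. Arm $a$ returns a reward $X_{a,t}\in[0,1]$ and a cost $Y_{a,t}\in[0,1]$, with unknown expectations $\mu_a$ and $C_a$. These random variables are independent, and their distributions do not depend on $t$. A given constant $C$ determines the feasible set $A_f:=\{a\in A \mid C_a\leq C\}$, assumed nonempty. A strategy that plays $I_t$ at time $t$ is \emph{asymptotically optimal} if $\Pr\{I_t\in A_f^*\}\to 1$, where $A_f^*:=\argmax_{a\in A_f}\mu_a$. We take $|A|\geq 2$, since a single arm is always chosen correctly.

Chang~\cite{chang} adapted the $\epsilon_t$-greedy strategy of Auer \emph{et al.}~\cite{auer} to this model and measured its success up to a tolerance $\delta\geq 0$. Put $A_f^{\kappa}:=\{a\in A \mid C_a\leq C+\kappa\}$, and call a set $S$ \emph{$\delta$-feasible} if $A_f^{-\delta}\subseteq S\subseteq A_f^{\delta}$. Let
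\[
G_\delta:=\Bigl\{a\in A \Bigm| a\in\argmax_{s\in S}\mu_s \mbox{ for some $\delta$-feasible } S\Bigr\}.
\]
With $x_t:=\frac{1}{2|A|}\sum_{n=1}^t\epsilon_n$ and $\rho:=\min_{a\neq b}|\mu_a-\mu_b|$, the main theorem~\cite[Theorem 3.1]{chang} asserts that for all $\delta\geq0$ and $t\geq1$,
\begin{equation}
\label{printed}
\Pr\{I_t\in G_\delta\}\geq
\Bigl(1-\frac{\epsilon_t}{|A|}\Bigr)
\bigl(1-|A|e^{-x_t/5}\bigr)
\bigl(1-2|A|e^{-2\delta^2x_t}\bigr)
\bigl(1-2|A|e^{-\rho^2x_t/2}\bigr).
\end{equation}
(The restriction $a\neq b$ is implicit there. Our comments concern the arXiv text of~\cite{chang}; we have not compared it with the journal version.)

Inequality~(\ref{printed}) is false in this generality. We make three corrections:
\begin{itemize}
\item[(i)] The term $\epsilon_t/|A|$ is subtracted once for each arm outside $G_\delta$.
\item[(ii)] A negative factor is replaced by zero.
\item[(iii)] The set $A_f^{-\delta}$ is assumed nonempty.
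\end{itemize}
We show that no one of these can be dropped, even if the other two are made. The goal of this note is a short proof of the corrected statement, for every sequence $\{\epsilon_t\}$ and every $t$, with no other change in the constants.

The only earlier argument for this bound that we know is Chang's, which draws on~\cite{auer} and~\cite{wang}. The later papers~\cite{chang2} and~\cite{faizal} analyze different algorithms. Chang's argument has three stages. Bernstein's inequality shows that all arms are likely to have been played at least $x_t$ times. Conditionally on that event, Hoeffding's inequality controls the estimated feasible set. Conditionally on both events, it then controls the rewards within that random set. The last two stages need further justification, because the sample sizes and the conditioning events depend on the samples.

We replace all three stages by one observation. Playing an arm shrinks a certain exponential moment by a fixed factor, and each arm is played at time $n$ with conditional probability at least $\epsilon_n/|A|$. The moment therefore shrinks at every time step by a known deterministic factor. This removes Bernstein's inequality, the event on the numbers of plays, and the nested conditioning. We also compare the unwanted arms with a single fixed arm, so the feasible set never has to be estimated as a whole.

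The ingredients are classical. The exponential-moment method and the one-variable lemma we use are in Hoeffding~\cite{hoeff}. Exponential supermartingales containing the indicators of the plays are standard in bandit theory (see, e.g.,~\cite[Appendix A]{garivier}). Closest in spirit to our estimate is Goldenshluger and Zeevi~\cite[Lemma 1]{gz}, who bound a deviation probability through an exponential moment of the number of plays. The comparison of two sample rewards with an intermediate threshold is as in~\cite{auer} and~\cite{chang}. Sorting the competitors of one arm into infeasible and inferior ones is also familiar (see, e.g.,~\cite{faizal}).

\section{Algorithm}

We recall the strategy of~\cite{chang}. Let $[\cdot]$ be the indicator function. If arm $a$ has been played before time $t$, let $\bar X_a(t)$ and $\bar Y_a(t)$ be the averages of the rewards and of the costs that it returned at times $1,\dots,t-1$. These are the samples available when $I_t$ is chosen.

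\medskip
\noindent\textbf{The constrained $\epsilon_t$-greedy strategy}
\begin{itemize}
\item[1.] \textbf{Initialization:} Fix a sequence $\{\epsilon_t\}$ in $(0,1]$.
\item[2.] \textbf{Loop:} For $t=1,2,\dots$
\begin{itemize}
\item[2.1] Let $A_t$ consist of the previously played arms $a$ with $\bar Y_a(t)\leq C$.
\item[2.2] \textbf{Greedy Selection} (probability $1-\epsilon_t$): Take any $I_t\in\argmax_{a\in A_t}\bar X_a(t)$. If $A_t=\emptyset$, draw $I_t$ uniformly from $A$.\\
\textbf{Random Selection} (probability $\epsilon_t$): Draw $I_t$ uniformly from $A$.
\item[2.3] Play $I_t$ and observe $X_{I_t,t}$ and $Y_{I_t,t}$.
\end{itemize}
\end{itemize}
\medskip

Let $\mathcal F_n$ denote the history through time $n$. The rewards and costs of time $n$ are independent of $(\mathcal F_{n-1},I_n)$, and Random Selection guarantees
\begin{equation}
\label{floor}
\Pr\{I_n=a\mid\mathcal F_{n-1}\}\geq \epsilon_n/|A| \qquad\mbox{for all } a\in A.
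\end{equation}

\section{Convergence}

Write $(u)_+:=\max\{u,0\}$. Let $\Delta$ be the smallest \emph{nonzero} value of $|\mu_a-\mu_b|$, with $\Delta:=1$ if there is none. Thus $\rho\leq\Delta\leq1$, and $\Delta=\rho$ when there are no ties.

\begin{thm}
\label{thm:main}
Let $\delta\geq0$ satisfy $A_f^{-\delta}\neq\emptyset$, and put $h:=\min\{\delta,\Delta/2\}$. Then for all $t\geq1$ and $B\subseteq A\setminus G_\delta$,
\begin{equation}
\label{main}
\Pr\{I_t\notin B\}\geq\Bigl(1-\frac{|B|\epsilon_t}{|A|}\Bigr)\bigl(1-2|A|e^{-2h^2x_t}\bigr)_+ .
\end{equation}
In particular, this probability is at least
\begin{equation}
\label{product}
\Bigl(1-\frac{|B|\epsilon_t}{|A|}\Bigr)
\bigl(1-|A|e^{-x_t/5}\bigr)_+
\bigl(1-2|A|e^{-2\delta^2x_t}\bigr)_+
\bigl(1-2|A|e^{-\rho^2x_t/2}\bigr)_+ .
\end{equation}
\end{thm}
\medskip

The choice $B=A\setminus G_\delta$ gives exactly~(\ref{printed}) with corrections (i)--(iii). The choice of a single arm for $B$ gives the printed factor $1-\epsilon_t/|A|$, which is thus the right one for avoiding one specified wrong arm.

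To see that (i) is needed, take three arms with zero costs and expected rewards $0,\frac12,1$. Let $C=\frac12$, $\delta=\frac14$, and $\epsilon_t\equiv1$. The left side of~(\ref{printed}) equals $\frac13$, while the right side tends to $\frac23$. In fact,~(\ref{printed}) fails on \emph{every} instance with $\delta,\rho>0$ and at least two arms outside $G_\delta$. For $\epsilon_t=t^{-1/2}$, its left side is at most $1-2\epsilon_t/|A|$ by~(\ref{floor}), and its right side is $1-\epsilon_t/|A|-o(\epsilon_t)$ because $x_t\geq\sqrt t/(2|A|)$.

For (ii), take two arms with zero costs, $C=\frac12$, $\delta=\rho=0.01$, $\epsilon_n\equiv1$, and $t=100$. The right side of~(\ref{printed}) is then
\[
\tfrac12(1-2e^{-5})(1-4e^{-0.005})(1-4e^{-0.00125})>4.
\]
We treat (iii) in Section~\ref{sec:remark} and turn to the proof.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
We use Hoeffding's lemma~\cite{hoeff}: if $Z$ has mean zero and lies in an interval of length one, then $E[e^{\lambda Z}]\leq e^{\lambda^2/8}$ for all real $\lambda$. (Indeed, $\ln E[e^{\lambda Z}]$ and its derivative vanish at $\lambda=0$. Its second derivative is the variance of a distribution on that interval, and so is at most $\frac14$.) Since $0\leq h\leq\frac12$ and $e^{-u}\leq1-u/2$ on $[0,1]$, such a $Z$ satisfies
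\[
E[e^{4h(Z-h)}]\leq e^{-2h^2}\leq1-h^2.
\]

Fix an arm $a$, and let $\{Z_n\}$ be one of the four sequences $\pm(X_{a,n}-\mu_a)$ and $\pm(Y_{a,n}-C_a)$. Put $D_n:=[I_n=a](Z_n-h)$. By independence and~(\ref{floor}),
\[
E[e^{4hD_n}\mid\mathcal F_{n-1}]\leq 1-h^2\Pr\{I_n=a\mid\mathcal F_{n-1}\}\leq e^{-h^2\epsilon_n/|A|}.
\]
Markov's inequality and iterated expectation give, with $x_0=0$,
\begin{equation}
\label{dev}
\Pr\Bigl\{\sum_{n<t}D_n\geq0\Bigr\}\leq E\Bigl[\prod_{n<t}e^{4hD_n}\Bigr]\leq e^{-2h^2x_{t-1}}.
\end{equation}
If the sum is negative, then $a$ has been played before time $t$, and the average of $Z_n$ over those plays is less than $h$.

Now fix $b\in\argmax_{a\in A_f^{-\delta}}\mu_a$. Any arm $a$ with $C_a\leq C+\delta$ and $\mu_a\geq\mu_b$ is best in the $\delta$-feasible set $A_f^{-\delta}\cup\{a\}$, and hence belongs to $G_\delta$. So $b\notin B$, and every $a\in B$ has $C_a>C+\delta$ or $\mu_a\leq\mu_b-2h$. Let $\mathcal E$ be the event that $b$ and all arms of $B$ have been played before time $t$ and that
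\begin{align*}
\bar Y_b(t)&<C_b+h\leq C,\\
\bar X_b(t)&>\mu_b-h,\\
\bar Y_a(t)&>C_a-h>C &&\mbox{for each $a\in B$ with $C_a>C+\delta$},\\
\bar X_a(t)&<\mu_a+h\leq\mu_b-h &&\mbox{for each other $a\in B$}.
\end{align*}
There are $|B|+2\leq|A|+1$ requirements, each covered by~(\ref{dev}). Therefore
\[
\Pr\{\mathcal E^c\}\leq(|A|+1)e^{-2h^2x_{t-1}}\leq2|A|e^{-2h^2x_t},
\]
where we used $|A|+1\leq\frac32|A|$ and $e^{2h^2(x_t-x_{t-1})}=e^{h^2\epsilon_t/|A|}\leq e^{1/8}<\frac43$.

On $\mathcal E$ we have $b\in A_t$, and each arm of $B$ either lies outside $A_t$ or has a smaller average reward than $b$. Only Random Selection can then choose an arm of $B$. Since $\mathcal E\in\mathcal F_{t-1}$,
\[
\Pr\{I_t\notin B\}\geq\Bigl(1-\frac{|B|\epsilon_t}{|A|}\Bigr)\Pr\{\mathcal E\},
\]
which proves~(\ref{main}). Finally, $2h^2\geq\min\{2\delta^2,\rho^2/2\}$, so the last factor of~(\ref{main}) is at least the smaller of the last two factors of~(\ref{product}). All factors of~(\ref{product}) lie in $[0,1]$, and the second claim follows.
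\end{IEEEproof}

The first consequence contains~\cite[Corollary 3.1]{chang}, where it is assumed that $\rho\neq0$ and that $C_a\neq C$ for every arm.

\begin{cor}
\label{cor:opt}
If $\epsilon_t\to0$, $\sum_t\epsilon_t=\infty$, and some $a^*\in A_f^*$ has $C_{a^*}<C$, then $\Pr\{I_t\in A_f^*\}\to1$.
\end{cor}
\begin{IEEEproof}
Choose $\delta>0$ so small that $a^*\in A_f^{-\delta}$ and $A_f^\delta=A_f$. Every $\delta$-feasible set then contains $a^*$ and lies in $A_f$, so $G_\delta\subseteq A_f^*$. Apply~(\ref{main}) with $B=A\setminus G_\delta$, noting that $h>0$ and $x_t\to\infty$.
\end{IEEEproof}

The second gives the rate for the sequence considered in~\cite[Corollary 3.2]{chang}.

\begin{cor}
In the setting of Theorem~\ref{thm:main}, let $\epsilon_t=\min\{1,k/t\}$ with $k>1$. Then for $t\geq k$,
\[
\Pr\{I_t\in G_\delta\}\geq\Bigl(1-\frac kt\Bigr)\Bigl(1-2|A|\Bigl(\frac kt\Bigr)^{h^2k/|A|}\Bigr)_+ .
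\]
If $h^2k\geq|A|$, this is at least $1-(2|A|+1)k/t$.
\end{cor}
\begin{IEEEproof}
Take $B=A\setminus G_\delta$ in~(\ref{main}) and use $2|A|x_t\geq\int_1^{t+1}\min\{1,k/s\}\,ds\geq k\ln(t/k)$.
\end{IEEEproof}

\section{Concluding Remark}
\label{sec:remark}

Finite-time bounds for tied rewards, and for arms with $C_a=C$, were left open in~\cite{chang}. With $\delta$ chosen as in Corollary~\ref{cor:opt}, Theorem~\ref{thm:main} covers both cases, provided that some optimal feasible arm is strictly feasible.

There remains the case $A_f^{-\delta}=\emptyset$. Here $G_\delta=A_f^\delta$, so every $a\in B$ has $C_a>C+\delta$. Deleting the requirements on $b$ from $\mathcal E$, we still have $A_t\cap B=\emptyset$ on $\mathcal E$. The same proof then gives the bounds~(\ref{main}) and~(\ref{product}) for the event $\{I_t\notin B\mbox{ or }A_t=\emptyset\}$.

The alternative $A_t=\emptyset$ cannot be removed, which is why (iii) is needed. Take two arms with different expected rewards, $C=\frac12$, and $\delta=\frac14$. Let the costs of arm 1 be uniform on $[0,1]$ and those of arm 2 be identically 1. Then $G_\delta=A_f^*=\{1\}$. Arm 2 never enters $A_t$, so arm 1 is played at each step with conditional probability at least $\frac12$. The time $\tau_m$ of its $m$th play thus has $E[\tau_m]\leq2m$, and $\Pr\{\tau_m\geq8M\}\leq\frac14$ for integers $1\leq m\leq M$. The successive observed costs of arm 1 are independent and uniform, so $\Pr\{A_{\tau_m+1}=\emptyset\}=\frac12$ by symmetry. As the times $\tau_m$ are distinct,
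\[
\sum_{t=1}^{8M}\Pr\{I_t=2\}\geq\frac12\sum_{t=1}^{8M}\Pr\{A_t=\emptyset\}
\geq\frac12\sum_{m=1}^{M}\Pr\{\tau_m<8M,\ A_{\tau_m+1}=\emptyset\}\geq\frac M8 .
\]
Hence $\limsup_t\Pr\{I_t=2\}\geq\frac1{64}$ for every sequence $\{\epsilon_t\}$. Yet the right side of~(\ref{printed}), with or without (i) and (ii), tends to one when $\epsilon_t\to0$ and $\sum_t\epsilon_t=\infty$. The example also shows that, contrary to the closing remark of~\cite{chang}, the strategy need not be asymptotically optimal when the optimal arm meets the constraint with equality.

\end{document}
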